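\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ts}{\theta_\star}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\codim}{\operatorname{codim}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Arbitrary Contexts:\\ An Optimal Reduction from Adaptive Contexts to Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
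\maketitle

\begin{abstract}
Hanna, Yang and Fragouli reduced contextual linear bandits with i.i.d.\ contexts to linear bandits with a fixed action set. When the context distribution is unknown, the resulting instances are misspecified. We give a reduction that makes no assumption on how the contexts arise: an adversary who knows the parameter and sees the whole history may choose them. The reduction calls the linear bandit algorithm as a black box. It needs neither robustness to misspecification nor a description of the parameter set. In dimension $d$ and over $T$ rounds, it turns any regret bound $R\ge\sqrt T$ for fixed action sets into a high-probability contextual bound $\tilde O(R\min\{d^{1/4},T^{1/6}\})$. We prove that this factor is optimal up to logarithms. If the linear bandit algorithm has regret $\beta\sqrt{kT}$ on $k$-dimensional action sets for every $k$, the factor drops to $O(\sqrt{\log T})$, which is optimal as well. The lower bound also gives a parameter set with regret $\tilde O(\sqrt{dT})$ under every context distribution and $\Omega(d^{3/4}\sqrt T)$ under adaptive contexts.
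\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Reduction & Contexts & Base algorithm must solve & Cost\\
\hline\hline
\cite[Thm.~1]{HYF} & i.i.d., known law & linear bandits & additive $\tilde O(\sqrt T)$\\
\cite[Thm.~2]{HYF} & i.i.d., unknown law & misspecified linear bandits & restarts, additive $\tilde O(\sqrt T)$\\
\cite{BHF} & Markov, unknown law & misspecified linear bandits & grows with the mixing time\\
\hline\hline
\textbf{Theorem~\ref{thm:main}} & arbitrary, adaptive & linear bandits & factor $\tilde\Theta(\min\{d^{1/4},T^{1/6}\})$\\
\textbf{Theorem~\ref{thm:dim}} & arbitrary, adaptive & the same, with regret $\beta\sqrt{kT}$ & factor $\Theta(\sqrt{\log T})$\\
\hline
\end{tabular}
\caption{Reductions from contextual linear bandits to a fixed action set. The dimension of the fixed action set is $k$. The factors in the last two rows are worst-case factors with matching lower bounds.}\label{table:res}
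\end{table}

A linear bandit offers the same set of actions in every round. A contextual linear bandit offers a new set $\calA_t\subseteq\R^d$, the context, in round $t$. In both problems the mean reward of an action $a$ is $\ip{a,\ts}$, where $\ts$ is an unknown element of a parameter set $\Theta$. A fixed action set is easier to work with, since the learner can plan an experiment and repeat it.

Hanna, Yang and Fragouli \cite{HYF} showed that i.i.d.\ contexts cost little. They replace each greedy policy by its mean action and hand these mean actions to a linear bandit algorithm. Their main theorem treats an unknown context distribution. There the mean actions are estimated, so the linear bandit algorithm must tolerate misspecification.

Mean actions are meaningful only when the contexts are statistically stable. This fails, for instance, when the items offered to a recommender depend on its earlier recommendations. We ask what a guarantee for fixed action sets implies when nothing is assumed about the contexts, and we answer the question up to logarithmic factors.

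\subsection{Our Results}

\subsubsection*{The Reduction}
Throughout, the contexts may depend on $\ts$ and on all past actions and rewards. Section~\ref{sec:red} contains the formal versions of the next three statements.

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:main}]
Suppose that a linear bandit algorithm has regret at most $C\sqrt T$ on every fixed action set when the parameter is $\ts$, where $C\ge1$. Black-box calls to it yield a contextual algorithm with regret
\[
\tilde O\Big(C\sqrt T+\sqrt{\min\{d,C^2\}\,C\,T}\Big).
\]
In particular, the regret grows by a factor of at most $\tilde O(\min\{d^{1/4},T^{1/6}\})$.
\end{theorem*}

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:dim}]
If the regret on $k$-dimensional fixed action sets is at most $\beta\sqrt{kT}$ for every $k$, where $\beta\geq1$, then contextual regret $O(\beta\sqrt{dT\log T})$ is achievable.
\end{theorem*}

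\begin{theorem*}[Informal Statement of Theorem~\ref{thm:lower}]
For group-sparse parameter sets, no contextual algorithm beats the first bound by more than logarithmic factors. This holds for $C$ ranging from a constant up to order $\min\{d,\sqrt T\}$, with the bound capped at $T$.
\end{theorem*}

On i.i.d.\ contexts the reduction of \cite{HYF} has no multiplicative loss and can be the better choice. Ours covers all context sequences, and Theorem~\ref{thm:lower} shows that its loss is unavoidable there. Our algorithms take the regret bound of the base algorithm as an input. Like the net-based reduction of \cite{HYF}, they maintain exponentially many policies.

\subsubsection*{Implications and Related Work}

\noindent{\bf $\bullet$ The Price of Contexts.} For a given $\Theta$, one can compare the minimax regret under adaptive contexts with the minimax regret on the worst fixed action set.\\
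\underline{\bf Our Contribution [Corollary~\ref{cor:price}].} After adding $\sqrt T$ to the latter, the largest possible ratio is $\min\{d^{1/4},T^{1/6}\}$ up to logarithms.\\
\underline{\bf Related Work.} The closest work is \cite{HYF} (see Table~\ref{table:res}). Van Erven et al.\ \cite{EMOW} make that reduction oracle-efficient and allow adversarial losses, with contexts still i.i.d. Buyukkalayci, Hanna and Fragouli \cite{BHF} allow exogenous, uniformly geometrically ergodic Markov contexts. Reductions to online regression \cite{FGMZ,ZFLM} do handle adaptive contexts, but their oracle must itself cope with adaptively chosen inputs. We know of no earlier reduction from adaptive contexts to a fixed action set.\\

\noindent{\bf $\bullet$ Stochastic versus Adaptive Contexts.} When $\Theta$ is the unit ball, the two settings differ only by logarithmic factors.\\
\underline{\bf Our Contribution [Corollary~\ref{cor:sep}].} For group-sparse parameters they differ by a factor $d^{1/4}$, up to logarithms.\\
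\underline{\bf Related Work.} Jin \cite{Jin} proves a $d^{1/4}$ gap between oblivious and adaptive contexts with $d$ actions each, for $\Theta$ the unit ball. That gap closes when the number of actions is unrestricted. Ours comes from the structure of $\Theta$ and allows arbitrary action sets. This is the relevant case for the reduction of \cite{HYF}, whose fixed action sets can be exponentially large.\\

\noindent{\bf $\bullet$ Unstructured Parameters.} Here fixed action sets admit regret $O(d\sqrt T)$ \cite{Wang}.\\
\underline{\bf Our Contribution [Corollary~\ref{cor:ball}].} Theorem~\ref{thm:dim} converts this into $O(d\sqrt{T\log T})$ with high probability. This is the bound of \cite{HYF}, without independence.\\
\underline{\bf Related Work.} The rate matches the lower bound of \cite{LWZ}. It is also attainable through online regression \cite{FGMZ,ZFLM}, and we include it only to show that Theorem~\ref{thm:dim} is sharp.

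\subsection{Technical Overview}

An adaptive adversary can withhold whichever action the base algorithm $\Lambda$ wants to play. We therefore run $\Lambda$ only in simulation, before the first round, and extract two objects from it. The first is a list of $e^{\tilde O(C)}$ vectors, one of which is close to $\ts$. To obtain it, we run $\Lambda$ on a ball with a random Gaussian parameter. With probability $e^{-O(C)}$ it behaves as it typically would under $\ts$, and its average action then points toward $\ts$. The second object is a subspace of dimension $\tilde O(C^2)$ that nearly contains $\ts$. To obtain it, we feed $\Lambda$ pure noise. It must then probe the direction of $\ts$, since otherwise it could not have low regret under $\ts$. In the real interaction we run exponential weights over the greedy policies of the list, regularized toward the subspace.

For the lower bound, $\ts$ lies in one of $L$ orthogonal blocks of dimension $h$. On a fixed action set, repeated measurements check a hypothesis on one block at a cost proportional to $h$, and only $\tilde O(h)$ checks can fail. An adaptive adversary instead offers only actions orthogonal to the posterior mean in each block. Rewards from the correct block then look like noise, so the learner pays a cost proportional to $h^2$ in each of the $L$ blocks.

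Several ingredients are known. Running a learner in a reference environment to extract a cover or an exploration distribution is an idea from \cite{FKQR,CFHQRX,HW}. A fixed reference environment would give a list of size $e^{\tilde O(C^2)}$. The improvement to $e^{\tilde O(C)}$, which the exponent $1/4$ requires, uses the Gaussian mixture bound of Kakade and Ng \cite{KN}. The online stage is a regularized form of linear EXP4 \cite{LiuWZ} with the leverage bonus of \cite{BDHKRT,ZL}; Jin \cite{Jin} uses a similar master algorithm. Our lower bound tracks the trace of the posterior precision, as \cite{Jin} does. The fixed-set algorithm for blocks combines phased elimination with the halving algorithm \cite{Lit} and Levin's multiscale sampling strategy (see \cite{Gol}).

\subsection{Paper organization}
The model is in Section~\ref{sec:setup}. The two reductions and the lower bound are stated in Section~\ref{sec:red}, and their consequences are derived in Section~\ref{sec:impl}. The appendices give complete proofs of the three theorems.

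\section{Notation and Models}\label{sec:setup}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $B$ for the closed unit ball of $\R^d$. For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$ and let $B_V=B\cap V$. A \emph{centered ball} is a set $\alpha B_V$ with $0<\alpha\le1$. The letter $c$ denotes positive universal constants, which we do not optimize. The notation $\tilde O$ hides powers of $\log T$ and $\log(1/\delta)$. All algorithms, adversaries and tie-breaking rules are measurable. We fix the constant $K=2^{12}$.

\medskip\noindent\textbf{Adaptive Contexts.} A parameter $\ts\in B$ is fixed. In round $t\in[T]$, an adversary who knows $\ts$ and the past reveals a nonempty compact set $\calA_t\subseteq B$. The learner picks $a_t\in\calA_t$ and observes $r_t=\ip{a_t,\ts}+\eta_t$. Given the past, $\calA_t$ and $a_t$, the noise $\eta_t$ is $1$-sub-Gaussian. Here $\sigma$-sub-Gaussian means $\E e^{x\eta_t}\le e^{\sigma^2x^2/2}$ for all real $x$. The regret is
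\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\calA_t}\ip{a,\ts}-\ip{a_t,\ts}\Big)\in[0,2T].
\]

\noindent\textbf{Linear Bandits.} A linear bandit algorithm $\Lambda$ receives a compact set $\calX\subseteq B$ and plays $T$ rounds with $\calA_t=\calX$. It may randomize, and it is defined on every sequence of real rewards. Its expected regret under parameter $\theta$ and independent $N(0,1)$ noise is denoted by $\Reg^\Lambda(\calX,\theta)$.

\medskip\noindent\textbf{Misspecified Linear Bandits.} With misspecification $\eps_0$, the mean reward of $x\in\calX$ is $f(x)$, where $|f(x)-\ip{x,\ts}|\le\eps_0$. Regret is then measured with $f$. Our reductions do not use this model. It appears only in Theorem~\ref{thm:lower} and Corollary~\ref{cor:sep}.

\section{Reduction from Adaptive Contextual to Linear Bandits}\label{sec:red}

\subsection{Reduction for an Arbitrary Regret Bound}

Fix $\Lambda$ and $C\ge1$, and put $\eps=KC/\sqrt T$. The reduction uses two subroutines, each with a radius $\rho\ge\eps$. Both run $\Lambda$ for $T$ simulated rounds on a centered ball $(\eps/\rho)B_V$. We write the actions of $\Lambda$ as $(\eps/\rho)u_t$ with $u_t\in B_V$, and set $\bar u=\frac1T\sum_tu_t$. Every call uses fresh randomness.

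\paragraph{$\mathrm{Refine}(E,z,\rho)$,} for a subspace $E$ and a point $z\in E$. Let $e=z/\|z\|$, with $e=0$ if $z=0$, and let $V=E\cap e^\perp$. Draw $\xi\sim N(0,(\eps/\sqrt T)\Pi_V)$. Run $\Lambda$ on $(\eps/\rho)B_V$ with rewards $\ip{u_t,\xi}+N(0,1)$. Draw $s$ uniformly from $[-\rho,\rho]$ and $b$ uniformly from $[0,\rho]$. Return $z+se+b\bar u$.

\paragraph{$\mathrm{Deflate}(V,\rho)$,} for a subspace $V$. Run $\Lambda$ on $(\eps/\rho)B_V$ with independent $N(0,1)$ rewards. Draw $\tau$ uniformly from $[T]$. Return $V\cap u_\tau^\perp$.

\medskip
Algorithm~\ref{alg:red} applies both subroutines at dyadic radii and passes the result to Algorithm~\ref{alg:online}. Only the latter meets the real contexts.

\begin{algorithm}[t]
\caption{Reduction for adaptive contexts}\label{alg:red}
\begin{algorithmic}[1]
\State Input: $\Lambda$, $C$, $\delta$. Let $\eps=KC/\sqrt T$. If $\eps\ge1$, play arbitrarily in all rounds.
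\State Let $m=\lceil\log_2(1/\eps)\rceil$, $n=\lceil2K^2C^2\log(16m/\delta)\rceil$ and $N=\lceil e^{2KCm}\log(4/\delta)\rceil$.
\State Initialize $V=\R^d$ and $\phi_1=\dots=\phi_N=0$.
\For{$j=0,\dots,m-1$}
\State For each $i\in[N]$, set $\phi_i\gets\mathrm{Refine}(\R^d,\phi_i,2^{-j})$.
\State Repeat $n$ times: $V\gets\mathrm{Deflate}(V,2^{-j})$.
\EndFor
\State Run Algorithm~\ref{alg:online} with $\phi_1,\dots,\phi_N$, $V$, $\eps$ and $\delta$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Exponential weights over greedy policies}\label{alg:online}
\begin{algorithmic}[1]
\State Input: $\phi_1,\dots,\phi_N\in\R^d$, a subspace $V$, $\eps>0$, $\delta$.
\State Let $k=\max\{1,\codim V\}$, $\Gamma=(\Pi_V+\eps^2I)/k$ and $\lambda=\sqrt{\log(6N/\delta)/(kT)}+\eps/k$.
\State If $k\lambda>1/9$, play arbitrarily in all rounds. Otherwise let $\gamma=2k\lambda$ and $w_{1,i}=1$ for $i\in[N]$.
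\For{$t=1,\dots,T$}
\State Observe $\calA_t$. Let $b_{t,i}\in\arg\max_{a\in\calA_t}\ip{a,\phi_i}$ and $S_t(p)=\sum_ip_ib_{t,i}b_{t,i}^\top$.
\State Let $\nu_t$ maximize $\log\det(S_t(\nu)+\Gamma)$ over distributions $\nu$ on $[N]$.
\State Let $q_{t,i}=w_{t,i}/\sum_jw_{t,j}$, $p_t=(1-\gamma)q_t+\gamma\nu_t$ and $M_t=S_t(p_t)+\Gamma$.
\State Draw $i_t\sim p_t$, play $a_t=b_{t,i_t}$ and observe $r_t$.
\State Set $w_{t+1,i}=w_{t,i}\exp\big(\lambda r_t\,b_{t,i}^\top M_t^{-1}a_t+4\lambda^2\,b_{t,i}^\top M_t^{-1}b_{t,i}\big)$ for $i\in[N]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a linear bandit algorithm, $C\ge1$ and $\delta\in(0,1/2]$. Let $\ts\in B$ satisfy
\begin{equation}\label{eq:hyp}
\Reg^\Lambda(\calX,\ts)\le C\sqrt T\quad\text{for every centered ball }\calX.
\end{equation}
Put $\ell=\log_2(2+T/C^2)$. Against every adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:red} has
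\[
R_T\le c\,C\sqrt T+c\sqrt{T\cdot\min\{d,\;C^2\ell\log(\ell/\delta)\}\cdot\big(C\ell+\log(1/\delta)\big)}.
\]
\end{theorem}

The hypothesis concerns the single parameter $\ts$. Thus the reduction benefits from whatever structure $\Lambda$ exploits, without being told what that structure is.

\medskip\noindent{\em Proof Outline.} With probability at least $e^{-2KC}$, a call to Refine halves the radius within which $\ts$ is located. Hence one of the $N$ independent chains is likely to end within $\eps$ of $\ts$. A call to Deflate at the right radius removes an $\Omega(1/C^2)$ fraction of $\|\Pi_V\ts\|^2$ in expectation. Hence the final $V$ is likely to satisfy $\|\Pi_V\ts\|\le\eps$, and its codimension is at most $mn$. On these two events, Algorithm~\ref{alg:online} has regret $O(\sqrt{kT\log(N/\delta)}+\eps T)$. See Appendix~\ref{app:main}.\hfill$\square$

\subsection{Reduction When the Regret Bound Scales with the Dimension}

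Many linear bandit guarantees improve on low-dimensional action sets. For such guarantees the polynomial loss disappears.

\begin{theorem}\label{thm:dim}
Let $\Lambda$ be a linear bandit algorithm, $\beta\ge1$ and $\delta\in(0,1/2]$. There is a contextual algorithm, depending only on $\Lambda,\beta,\delta,d,T$, with the following property. Let $\ts\in B$ satisfy
\begin{equation}\label{eq:hypdim}
\Reg^\Lambda(\alpha B_V,\ts)\le\beta\sqrt{T\dim V}\quad\text{for every centered ball }\alpha B_V.
\end{equation}
Against every adaptive adversary, with probability at least $1-\delta$,
\[
R_T\le c\sqrt{dT\Big(\beta^2\log\Big(2+\frac{T}{\beta^2d}\Big)+\log\frac1\delta\Big)}.
\]
\end{theorem}

\noindent{\em Proof Outline.} Take a well-separated family of parameters that satisfy \eqref{eq:hypdim} and lie in a small ball. Project it to dimension $O(\beta^2)$. One call to Refine lands near any given member with probability $e^{-O(\beta^2)}$, so the family has $e^{O(\beta^2)}$ members. This gives a small net of all parameters satisfying \eqref{eq:hypdim}, on which we run Algorithm~\ref{alg:online}. See Appendix~\ref{app:dim}.\hfill$\square$

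\subsection{Optimality of the Reduction}

For integers $h\ge2$ and $L\ge1$ with $Lh\le d$, let $E_1,\dots,E_L$ be mutually orthogonal $h$-dimensional subspaces of $\R^d$, which we call blocks. Define the group-sparse set $\Theta_{L,h}=\bigcup_{j\in[L]}B_{E_j}$.

\begin{theorem}\label{thm:lower}
The following statements hold for $\Theta_{L,h}$.
\begin{enumerate}
\item[(a)] There is a linear bandit algorithm whose expected regret is at most
\[
c\sqrt{h(L+h)T}\,\log^{5/2}(2T)+c\,\eps_0T\sqrt{h\log(2T)}
\]
for every compact $\calX\subseteq B$, every $\ts\in\Theta_{L,h}$, known misspecification $\eps_0\ge0$, and conditionally $2$-sub-Gaussian noise.
\item[(b)] If $T\ge400Lh^2$, there is an adaptive adversary against which every contextual algorithm has $\E R_T\ge h\sqrt{LT}/40$ for some $\ts\in\Theta_{L,h}$. The noise is standard Gaussian.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To compare with Theorem~\ref{thm:main}, take any integer $2\le h\le\min\{d,\sqrt T/20\}$ and let $L=\lfloor\min\{h,d/h,T/(400h^2)\}\rfloor$. Part (a) gives \eqref{eq:hyp} with $C=\tilde O(h)$, and it does so on all fixed action sets. Part (b) gives contextual regret
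\[
\Omega\Big(\min\Big\{\sqrt{\min\{d,h^2\}\,h\,T},\;T\Big\}\Big).
\]
So Theorem~\ref{thm:main} is tight up to logarithms throughout this range. The loss persists if $\Lambda$ is required to tolerate the misspecification $\eps_0=\tilde O(\sqrt{h/T})$ that \cite{HYF} would introduce for this parameter set.

\section{Implications}\label{sec:impl}

\subsection{The Price of Contexts}
For a nonempty $\Theta\subseteq B$, let $\mathsf{Fix}(\Theta)=\inf_\Lambda\sup_{\calX}\sup_{\theta\in\Theta}\Reg^\Lambda(\calX,\theta)$, where $\calX$ ranges over the nonempty compact subsets of $B$. Let $\mathsf{Ada}(\Theta)$ be the minimax value of $\E R_T$ over $\ts\in\Theta$ and adaptive adversaries, with standard Gaussian noise.

\begin{corollary}\label{cor:price}
For $d\ge4$ and $T\ge3200$,
\[
\frac{\min\{d^{1/4},T^{1/6}\}}{c\log^{5/2}T}\;\le\;\sup_{\Theta\subseteq B}\frac{\mathsf{Ada}(\Theta)}{\mathsf{Fix}(\Theta)+\sqrt T}\;\le\;c\min\{d^{1/4},T^{1/6}\}\log^{3/2}T.
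\]
\end{corollary}
\begin{proof}
With $C=1+\mathsf{Fix}(\Theta)/\sqrt T$, some $\Lambda$ satisfies \eqref{eq:hyp} on all of $\Theta$. Theorem~\ref{thm:main} with $\delta=1/T$, together with $R_T\le2T$, gives
\[
\frac{\mathsf{Ada}(\Theta)}{C\sqrt T}\le c+c\min\Big\{\sqrt C,\sqrt{d/C},\sqrt T/C\Big\}\log^{3/2}T.
\]
The minimum is at most $(\sqrt C\cdot\sqrt{d/C})^{1/2}=d^{1/4}$. It is also at most $(\sqrt C)^{2/3}(\sqrt T/C)^{1/3}=T^{1/6}$. For the lower bound, apply Theorem~\ref{thm:lower} with $\eps_0=0$ and $L=h=\lfloor\min\{\sqrt d,(T/400)^{1/3}\}\rfloor\ge2$. The ratio is then at least $\sqrt h/(c\log^{5/2}T)$.
\end{proof}

\subsection{Stochastic versus Adaptive Contexts}

\begin{corollary}\label{cor:sep}
Let $h\ge2$, $d=h^2$, $T\ge400h^3$ and $\Theta=\Theta_{h,h}$. One algorithm has expected regret $\tilde O(\sqrt{dT})$ for i.i.d.\ contexts from any unknown distribution, whereas $\mathsf{Ada}(\Theta)\ge d^{3/4}\sqrt T/40$.
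\end{corollary}
\begin{proof}
The second claim is Theorem~\ref{thm:lower}(b). For the first, use the reduction of \cite{HYF} with doubling epochs, $\delta=1/T$, and a $1/T$-net $\Theta'\subseteq\Theta$ of size at most $h(3T)^h$. Theorem~2 and Proposition~1 of \cite{HYF} state the following. Given the earlier epochs, epoch $j$ is a misspecified linear bandit on a finite action set, with parameter $\ts$, $2$-sub-Gaussian noise and at most $2^{j-1}$ rounds. Outside an event of probability $O(1/T)$, the misspecification of each epoch $j$ is at most a known value of order $\sqrt{\log(T|\Theta'|)/2^j}$, and $R_T$ exceeds the sum of the epoch regrets by $O(\sqrt{T\log T})$.

By Theorem~\ref{thm:lower}(a), epoch $j$ contributes $\tilde O(h2^{j/2})$. These terms sum to $\tilde O(h\sqrt T)$.
\end{proof}

\subsection{Unstructured Parameters}

\begin{corollary}\label{cor:ball}
There is an algorithm that, for every $\ts\in B$ and every adaptive adversary, has
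$R_T\le c\,d\sqrt{T\log(2+T/d^2)}+c\sqrt{dT\log(1/\delta)}$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
By \cite[Theorem~1]{Wang}, phased elimination has expected regret at most $288k\sqrt T$ on every compact subset of the $k$-dimensional unit ball, for parameters of norm at most one. Running it inside $V$ gives \eqref{eq:hypdim} with $\beta=288\sqrt d$. Now apply Theorem~\ref{thm:dim}.
\end{proof}

For $T$ large relative to $d$, changing action sets force regret $\Omega(d\sqrt{T\log T})$ \cite{LWZ}. The factor $\sqrt{\log T}$ in Theorem~\ref{thm:dim} therefore cannot be improved.

\section{Conclusions}
A regret guarantee for fixed action sets yields a guarantee for arbitrary contexts. The worst-case price is $\min\{d^{1/4},T^{1/6}\}$ up to logarithms. It is $\sqrt{\log T}$ for guarantees that scale with the square root of the dimension of the action set. Two questions remain open. Our polynomial lower bound uses an adversary that reacts to the rewards, and we do not know the price of contexts chosen in advance. We also do not know whether the reduction can be made computationally efficient.

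\newpage
\appendix
\begin{center}{\bf\Large Appendices}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Two Subroutines}
Recall that $\eps=KC/\sqrt T$ and $\rho\ge\eps$. Consider a run of $\Lambda$ on $(\eps/\rho)B_V$. For $w\in V$, let $P_w$ be the law of the transcript $(u_1,r_1,\dots,u_T,r_T)$ when $r_t=\ip{u_t,w}+N(0,1)$, and let $\E_w$ be its expectation. Under a parameter $\theta$, the transcript has law $P_w$ with $w=(\eps/\rho)\Pi_V\theta$, and
\begin{equation}\label{eq:ballreg}
\Reg^\Lambda\big((\eps/\rho)B_V,\theta\big)=T\,\E_w\big[\|w\|-\ip{\bar u,w}\big].
\end{equation}
Inside Refine the transcript has law $Q=\int P_\xi\,\pi(d\xi)$, where $\pi=N(0,\sigma^2\Pi_V)$ and $\sigma^2=\eps/\sqrt T$. The first lemma adapts the argument of \cite{KN}.

\begin{lemma}\label{lem:mix}
If $w\in V$ and $\|w\|\le\eps$, then $Q(G)\ge e^{-KC}P_w(G)$ for every event $G$.
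\end{lemma}
\begin{proof}
The action probabilities cancel in the likelihood ratio $L_\xi=dP_\xi/dP_w$, so
\[
\log L_\xi=\sum_{t=1}^T\Big(\ip{u_t,\xi-w}\big(r_t-\ip{u_t,w}\big)-\tfrac12\ip{u_t,\xi-w}^2\Big).
\]
Fix a transcript and let $\pi'=N(w,\sigma^2\Pi_V)$. The terms linear in $\xi-w$ integrate to zero under $\pi'$. Jensen's inequality gives
\[
\log\int L_\xi\,d\pi\ge\int\log L_\xi\,d\pi'-\KL(\pi'\|\pi)
=-\frac{\sigma^2}2\sum_t\|u_t\|^2-\frac{\|w\|^2}{2\sigma^2}\ge-\eps\sqrt T.
\]
Thus $dQ/dP_w\ge e^{-KC}$ everywhere.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $E$ be a subspace, and suppose that $\Reg^\Lambda(\calX,\theta)\le C\sqrt T$ for every centered ball $\calX\subseteq E$. Let $z\in E$ and $\rho\ge\eps$ satisfy $\|\Pi_E\theta-z\|\le\rho$. With probability at least $e^{-2KC}$, the output of $\mathrm{Refine}(E,z,\rho)$ is within $\rho/16$ of $\Pi_E\theta$.
\end{lemma}
\begin{proof}
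Since $\Pi_Vz=0$, we can write $\Pi_E\theta-z=s_0e+v$ with $v=\Pi_V\theta$, $|s_0|\le\rho$ and $\|v\|\le\rho$. Let $w=(\eps/\rho)v$, so that $\|w\|\le\eps$. By \eqref{eq:ballreg}, $\E_w[\|v\|-\ip{\bar u,v}]\le\rho/K$. Using $\|\bar u\|\le1$, we get
\[
\E_w\big\|\,\|v\|\bar u-v\big\|^2\le2\|v\|\,\E_w\big[\|v\|-\ip{\bar u,v}\big]\le2\rho^2/K=\tfrac12(\rho/32)^2.
\]
By Markov's inequality, the event $\big\|\,\|v\|\bar u-v\big\|\le\rho/32$ has $P_w$-probability at least $1/2$. By Lemma~\ref{lem:mix}, it has $Q$-probability at least $e^{-KC}/2$.

Independently, $|s-s_0|\le\rho/64$ with probability at least $1/128$, and $|b-\|v\||\le\rho/64$ with probability at least $1/64$. When all three events hold, $\|se+b\bar u-s_0e-v\|\le\rho/16$. Their joint probability is at least $2^{-14}e^{-KC}\ge e^{-2KC}$.
\end{proof}

\begin{lemma}\label{lem:deflate}
Assume \eqref{eq:hyp}. Let $\rho\ge\eps$ and $\rho/2<\|\Pi_V\ts\|\le\rho$. The output $V'$ of $\mathrm{Deflate}(V,\rho)$ satisfies
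\[
\E\|\Pi_{V'}\ts\|^2\le\Big(1-\frac1{2K^2C^2}\Big)\|\Pi_V\ts\|^2.
\]
\end{lemma}
\begin{proof}
Let $v=\Pi_V\ts$ and $w=(\eps/\rho)v$, so that $\|w\|\ge KC/(2\sqrt T)$. Deflate generates a transcript with law $P_0$. Put
\[
D=\E_0\sum_t\ip{u_t,w}^2,\qquad Z=\ip{\bar u,w}/\|w\|\in[-1,1].
\]
By \eqref{eq:hyp} and \eqref{eq:ballreg}, $\E_wZ\ge1-2/K$. By Cauchy--Schwarz, $\E_0Z\le\sqrt{D/T}/\|w\|\le2\sqrt D/K$. The chain rule gives $\KL(P_0\|P_w)=D/2$, so Pinsker's inequality gives $\E_wZ-\E_0Z\le\sqrt D$. Together these imply $\sqrt D\ge(K-2)/(K+2)$, and hence $D\ge1/2$. Consequently,
\[
\E\ip{u_\tau,v}^2=\frac{\rho^2D}{\eps^2T}\ge\frac{\|v\|^2}{2K^2C^2}.
\]
Finally, $u_\tau\in B_V$ implies $\|\Pi_{V'}\ts\|^2\le\|v\|^2-\ip{u_\tau,v}^2$.
\end{proof}

\subsection{The Online Stage}

\begin{proposition}\label{prop:online}
Suppose that $\|\Pi_V\ts\|\le\eps$ and that $\|\phi_{i_\star}-\ts\|\le\eps$ for some $i_\star\in[N]$. Against every adaptive adversary, with probability at least $1-\delta/2$, Algorithm~\ref{alg:online} has
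\[
R_T\le125\,k\lambda T=125\Big(\sqrt{kT\log(6N/\delta)}+\eps T\Big).
\]
\end{proposition}
\begin{proof}
If $k\lambda>1/9$, then $R_T\le2T\le18k\lambda T$. Assume $k\lambda\le1/9$, so that $\gamma\le1/2$. Let $\E_t$ denote expectation given the past and $\calA_t$. Within a round we drop the index $t$ and write
\[
\mu_i=\ip{b_i,\ts},\qquad s_i=b_i^\top M^{-1}b_i,\qquad z_i=b_i^\top M^{-1}a.
\]

\emph{Step 1: leverage scores.} Every distribution $p'$ on $[N]$ satisfies
\begin{equation}\label{eq:effdim}
\tr\big(S(p')(S(p')+\Gamma)^{-1}\big)\le2k.
\end{equation}
To see this, let $H=\Gamma^{-1/2}S(p')\Gamma^{-1/2}$ and $F=H(I+H)^{-1}$. The left side of \eqref{eq:effdim} equals $\tr F$. Since $F\preceq I$ and $F\preceq H$,
\[
\tr F=\tr(\Pi_{V^\perp}F)+\tr(\Pi_VF)\le\codim V+\frac{k}{1+\eps^2}\tr(\Pi_VS(p'))\le2k.
\]
First-order optimality of $\nu$ and \eqref{eq:effdim} give $b_i^\top(S(\nu)+\Gamma)^{-1}b_i\le2k$ for all $i$. Moreover, $M\succeq\gamma(S(\nu)+\Gamma)$ and $q_i\le2p_i$. Therefore
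\begin{equation}\label{eq:lev}
s_i\le1/\lambda,\qquad|z_i|\le1/\lambda,\qquad\sum_iq_is_i\le4k,
\end{equation}
where the middle bound follows from the first by Cauchy--Schwarz.

\emph{Step 2: exponential moments.} We have $\E_tz_i^2=b_i^\top M^{-1}S(p)M^{-1}b_i\le s_i$ and
\[
\E_t\big[z_i\ip{a,\ts}\big]=\mu_i-b_i^\top M^{-1}\Gamma\ts.
\]
Since $M\succeq\Gamma$ and $\ts^\top\Gamma\ts\le2\eps^2/k\le2k\lambda^2$, the bias satisfies
\[
|b_i^\top M^{-1}\Gamma\ts|\le\sqrt{s_i\,\ts^\top\Gamma\ts}\le\lambda\sqrt{2ks_i}\le\lambda(s_i+k).
\]
Let $x=\pm\lambda z_i$, so that $|x|\le1$. We use the inequality $e^y\le1+y+y^2$, valid for $y\le3/2$. It gives
\[
\E_t[e^{xr}\mid a]\le e^{x\ip{a,\ts}+x^2/2}\le1+x\ip{a,\ts}+3x^2.
\]
Averaging over $a$ yields
\begin{equation}\label{eq:mgf}
\E_te^{\pm\lambda z_ir}\le\exp\big(\pm\lambda\mu_i+4\lambda^2s_i+k\lambda^2\big).
\end{equation}

\emph{Step 3: two supermartingales.} Let $W_t=\sum_iw_{t,i}$. The minus sign in \eqref{eq:mgf} gives
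\[
\E_t\big[w_{t,i_\star}/w_{t+1,i_\star}\big]\le\exp(-\lambda\mu_{i_\star}+k\lambda^2).
\]
By \eqref{eq:lev}, $|\lambda\mu_i+8\lambda^2s_i|\le9\lambda\le1$. The plus sign in \eqref{eq:mgf} therefore gives
\begin{align*}
\E_t[W_{t+1}/W_t]&\le e^{k\lambda^2}\sum_iq_ie^{\lambda\mu_i+8\lambda^2s_i}\\
&\le e^{k\lambda^2}\big(1+\lambda\ip{q,\mu}+32k\lambda^2+81\lambda^2\big)\le\exp\big(\lambda\ip{q,\mu}+114k\lambda^2\big).
\end{align*}
Dividing each ratio by its bound and multiplying over rounds produces two nonnegative supermartingales that start at $1$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{align*}
\log w_{T+1,i_\star}&\ge\lambda\sum_t\mu_{t,i_\star}-k\lambda^2T-\log(6/\delta),\\
\log W_{T+1}&\le\log N+\lambda\sum_t\ip{q_t,\mu_t}+114k\lambda^2T+\log(6/\delta).
\end{align*}
Since $w_{T+1,i_\star}\le W_{T+1}$ and $\log(6N/\delta)\le k\lambda^2T$, we obtain
$\sum_t(\mu_{t,i_\star}-\ip{q_t,\mu_t})\le117k\lambda T$.

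\emph{Step 4: the remaining terms.} For every $a\in\calA_t$, the choice of $b_{t,i_\star}$ gives
\[
\ip{a-b_{t,i_\star},\ts}\le\ip{a-b_{t,i_\star},\ts-\phi_{i_\star}}\le2\eps\le2k\lambda.
\]
Also $\ip{q_t-p_t,\mu_t}\le2\gamma=4k\lambda$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/6$,
\[
\sum_t\big(\ip{p_t,\mu_t}-\ip{a_t,\ts}\big)\le\sqrt{2T\log(6/\delta)}\le2k\lambda T.
\]
The four contributions add up to $125k\lambda T$.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps\ge1$, then $R_T\le2T\le2KC\sqrt T$. Otherwise every radius $2^{-j}$ with $j<m$ exceeds $\eps$, and $2^{-m}\le\eps$.

Each $\phi_i$ starts within distance $1$ of $\ts$. By Lemma~\ref{lem:refine}, if $\|\phi_i-\ts\|\le2^{-j}$ before iteration $j$, then $\|\phi_i-\ts\|\le2^{-j-1}$ afterwards with conditional probability at least $e^{-2KC}$. The $N$ chains are independent. Hence the probability that none ends within $\eps$ of $\ts$ is at most $\exp(-Ne^{-2KCm})\le\delta/4$.

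Next, suppose that $\|\Pi_V\ts\|\le\rho:=2^{-j}$ before iteration $j$. This holds for $j=0$. Let $V_0\supseteq\dots\supseteq V_n$ be the subspaces of that iteration, and put
\[
Y_i=\|\Pi_{V_i}\ts\|^2\,\mathbf 1\{\|\Pi_{V_i}\ts\|>\rho/2\}.
\]
The norms $\|\Pi_{V_i}\ts\|$ do not increase with $i$. Lemma~\ref{lem:deflate} thus gives $\E[Y_{i+1}\mid V_i]\le(1-1/(2K^2C^2))Y_i$. It follows that
\[
\Pr\big(\|\Pi_{V_n}\ts\|>\rho/2\big)\le4\E Y_n/\rho^2\le4e^{-n/(2K^2C^2)}\le\delta/(4m).
\]
By a union bound over $j$, the final subspace has $\|\Pi_V\ts\|\le\eps$ with probability at least $1-\delta/4$.

Both events are decided before the first real round, so we may condition on the simulations and apply Proposition~\ref{prop:online}. Each call to Deflate raises the codimension by at most one, so $k\le\min\{d,mn\}$. The theorem follows from $m\le\ell$, $n\le cC^2\log(\ell/\delta)$, $\log(6N/\delta)\le c(C\ell+\log(1/\delta))$ and $\eps T=KC\sqrt T$.
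\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We use the Johnson--Lindenstrauss lemma in the form proved in \cite{DG}, with distortion $1/2$. For any $n$ points of $\R^d$ and any integer $h$ with $48\log n\le h<d$, there is an $h$-dimensional subspace $E$ such that every pair $x,y$ of these points satisfies
\begin{equation}\label{eq:jl}
\frac h{2d}\|x-y\|^2\le\|\Pi_E(x-y)\|^2\le\frac{3h}{2d}\|x-y\|^2.
\end{equation}

Let $\Theta_\beta$ be the set of all parameters in $B$ that satisfy \eqref{eq:hypdim}. It is determined by $\Lambda,\beta,d,T$. Put
\[
\eps'=K\beta\sqrt{d/T},\qquad h=\lceil(144K\beta)^2\rceil.
\]

\begin{lemma}\label{lem:pack}
Let $z\in\R^d$ and $\rho\ge\eps'$. A subset of $\Theta_\beta\cap(z+\rho B)$ whose pairwise distances exceed $\rho/2$ has at most $5^h$ elements.
\end{lemma}
\begin{proof}
If $h\ge d$, a volume comparison gives the bound $5^d\le5^h$. Let $h<d$ and $C=\beta\sqrt h$, so that $144KC\le h$. Suppose that the subset contains $M=\lfloor e^{2KC}\rfloor+1$ points $\theta_1,\dots,\theta_M$. Then $48\log(M+1)\le144KC\le h$. So \eqref{eq:jl} holds for $z,\theta_1,\dots,\theta_M$ and some $h$-dimensional subspace $E$.

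Let $\rho'=\rho\sqrt{3h/(2d)}$, and note that $\rho'\ge KC/\sqrt T$. The points $\Pi_E\theta_i$ lie within $\rho'$ of $\Pi_Ez$. Their pairwise distances exceed $\rho'/(2\sqrt3)>\rho'/8$. By \eqref{eq:hypdim}, $\Reg^\Lambda(\calX,\theta_i)\le C\sqrt T$ for every centered ball $\calX\subseteq E$.

By Lemma~\ref{lem:refine} with this $C$, the output of $\mathrm{Refine}(E,\Pi_Ez,\rho')$ is within $\rho'/16$ of $\Pi_E\theta_i$ with probability at least $e^{-2KC}$, for each $i$. These $M$ events are disjoint, so $M\le e^{2KC}$, a contradiction. The subset therefore has at most $e^{2KC}\le5^h$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
If $\eps'\ge1$, then $R_T\le2T\le2K\beta\sqrt{dT}$. Otherwise let $m=\lceil\log_2(1/\eps')\rceil$. One ball of radius $1$ covers $\Theta_\beta$. For $\rho\ge\eps'$, a maximal separated subset as in Lemma~\ref{lem:pack} covers $\Theta_\beta\cap(z+\rho B)$ by at most $5^h$ balls of radius $\rho/2$. After $m$ such steps we have $N\le5^{hm}$ centers, and every element of $\Theta_\beta$ is within $\eps'$ of one of them.

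Run Algorithm~\ref{alg:online} with these centers, $V=\{0\}$ and accuracy $\eps'$. Then $k=d$, and Proposition~\ref{prop:online} gives
\[
R_T\le125\Big(\sqrt{dT\big(hm\log5+\log(6/\delta)\big)}+K\beta\sqrt{dT}\Big).
\]
It remains to note that $h\le c\beta^2$ and $m\le c\log(2+T/(\beta^2d))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Fixed Action Sets}

\begin{proof}[Proof of part (a)]
We view a vector $\phi$ as the function $\phi(x)=\ip{x,\phi}$. Let $\iota=\lceil3\log(2T)\rceil$ and $\omega=\eps_0+1/T$. Choose $1/T$-nets $F_j\subseteq B_{E_j}$ of size at most $(3T)^h$, and let $F=\bigcup_jF_j$. Let $E_J$ be a block that contains $\ts$, and let $\theta^\circ\in F_J$ be within $1/T$ of $\ts$. Then $|f-\theta^\circ|\le\omega$ on $\calX$.

The Kiefer--Wolfowitz theorem \cite{KW}, applied to $\Pi_{E_j}Y$ inside its span, gives the following. For every nonempty compact $Y\subseteq B$ there is a finitely supported distribution $p_j$ on $Y$ with
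\begin{equation}\label{eq:kw}
\max_{x\in Y}\phi(x)^2\le h\,\E_{x\sim p_j}\phi(x)^2\qquad\text{for all }\phi\in E_j.
\end{equation}

\emph{The algorithm.} To \emph{measure $x$ at accuracy $\tau$} is to play it $32\iota/\tau^2$ times and record the average reward $y$. The algorithm keeps an active set $Y$, initially $\calX$. It runs phases $u=1,1/2,1/4,\dots$ as long as $u\ge2\omega$, and afterwards plays any element of $Y$. It stops after $T$ rounds. Phase $u$ sets $G=F$ and $\gamma_u=9u\sqrt{h\iota}$, and then takes three steps.

\begin{enumerate}
\item \emph{Test each block $j=1,\dots,L$ in turn.} Let $g(x)$ be a median of the values $\phi(x)$, $\phi\in G$. For each $\tau\in\{1,1/2,\dots,u\}$, draw $\iota\tau^2/u^2$ independent points from $p_j$ and measure each at accuracy $\tau$. The test \emph{fails} if one of these measurements has $|y-g(x)|>\tau$. In that case take one such measurement, delete from $G$ every $\phi$ with $|\phi(x)-y|>\tau$, and test block $j$ again with the new median. Once the test passes, let the candidate $\phi_j$ minimize $\E_{p_j}(\phi-g)^2$ over $\phi\in F_j$.
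\item \emph{Select a candidate.} While two remaining candidates differ by more than $4\gamma_u$ at some $x\in Y$, measure $x$ at accuracy $u$ and discard every candidate $\phi$ with $|\phi(x)-y|>2\gamma_u$. Let $\hat\phi$ be a surviving candidate.
\item \emph{Eliminate.} Replace $Y$ by $\{x\in Y:\hat\phi(x)\ge\max_Y\hat\phi-10\gamma_u\}$.
\end{enumerate}
If $G$ or the set of candidates becomes empty, the algorithm plays arbitrarily from then on.

\emph{The good event.} We require two things.
\begin{itemize}
\item[(i)] Every completed measurement at accuracy $\tau$ has $|y-\theta^\circ(x)|\le\tau$.
\item[(ii)] Whenever a test draws its points for accuracy $\tau$ and the set $\{x:|\theta^\circ(x)-g(x)|>2\tau\}$ has $p_j$-mass above $u^2/\tau^2$, some drawn point lies in that set.
\end{itemize}
Since $\omega\le\tau/2$, a measurement violates (i) only if its average noise exceeds $\tau/2$ in absolute value. This has conditional probability at most $2e^{-\iota}$. A batch of draws violates (ii) with conditional probability at most $e^{-\iota}$. At most $T$ measurements and $T$ batches are started. So the good event fails with probability at most $3Te^{-\iota}\le1/T$, which contributes at most $2+2\eps_0$ to the expected regret. From now on we work on the good event.

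\emph{Length of a phase.} By (i), $\theta^\circ$ is never deleted from $G$. If a test fails with $y>g(x)+\tau$, it deletes every $\phi$ with $\phi(x)\le g(x)$, which is at least half of $G$. The case $y<g(x)-\tau$ is symmetric. Hence a phase contains at most $L+\log_2|F|$ tests. Since $u\ge2/T$, a test uses at most $\iota$ values of $\tau$, and so at most $32\iota^3/u^2$ rounds. Each measurement in Step~2 discards a candidate, so there are at most $L$ of them. Phase $u$ therefore lasts at most $n_0/u^2$ rounds, where $n_0=c(L+h)\iota^4$.

\emph{Accuracy of a phase.} By (i), a drawn point with $|\theta^\circ(x)-g(x)|>2\tau$ makes the test fail. So when the test of block $J$ passes, (ii) gives $p_J(|\theta^\circ-g|>2\tau)\le u^2/\tau^2$ for every $\tau\in\{1,1/2,\dots,u\}$. Since $|\theta^\circ-g|\le2$, splitting its range into $[0,2u]$ and the intervals $(2\tau,4\tau]$ gives
\[
\E_{p_J}(\theta^\circ-g)^2\le4u^2+\sum_\tau16\tau^2\cdot\frac{u^2}{\tau^2}\le20\iota u^2.
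\]
The choice of $\phi_J$ and the triangle inequality give $\E_{p_J}(\phi_J-\theta^\circ)^2\le80\iota u^2$. By \eqref{eq:kw}, $\max_Y|\phi_J-\theta^\circ|\le\gamma_u$. Since $u\le\gamma_u$, the candidate $\phi_J$ survives Step~2, and hence $\max_Y|\hat\phi-\theta^\circ|\le5\gamma_u$. It follows by induction that Step~3 keeps the maximizers of $\theta^\circ$ over $\calX$. It also leaves only actions whose gap under $\theta^\circ$ is at most $20\gamma_u$.

\emph{Regret.} Every action played in phase $u$ has gap at most $40\gamma_u=360u\sqrt{h\iota}$ under $\theta^\circ$. For $u=1$ this holds because all gaps are at most $2$. With $u_0=\sqrt{n_0/T}$, the phases contribute at most
\[
360\sqrt{h\iota}\Big(\sum_{u>u_0}\frac{n_0}u+u_0T\Big)\le1080\sqrt{h\iota n_0T}\le c\sqrt{h(L+h)T}\,\iota^{5/2}.
\]
The last phase has $u<4\omega$, so each later round has gap at most $720\omega\sqrt{h\iota}$. The same bound holds if there is no phase, since then $\omega>1/2$. Measuring regret with $f$ in place of $\theta^\circ$ adds at most $2\omega T$. Summing these terms proves (a).
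\end{proof}

\subsection{Adaptive Contexts}

\begin{proof}[Proof of part (b)]
Let $\sigma^2=hL/(4T)$ and $\Delta=\sigma\sqrt h=\frac h2\sqrt{L/T}$. The assumption on $T$ gives $\Delta\le1/40$. For each block $j$, define an operator on $E_j$ and a vector in $E_j$ by
\[
\Sigma_{j,t}=\Big(\sigma^{-2}I+\sum_{s<t:\,a_s\in E_j}a_sa_s^\top\Big)^{-1},\qquad
m_{j,t}=\Sigma_{j,t}\sum_{s<t:\,a_s\in E_j}r_sa_s.
\]
The adversary presents
\[
\calA_t=\bigcup_{j\in[L]}\big\{a\in B_{E_j}:\ip{a,m_{j,t}}=0\big\}.
\]
This set depends only on past actions and rewards.

Fix a learner. Let $\mathbb P_0$ be the law of the interaction when $\ts=0$, and let $\mathbb P_j$ be its law when $\ts\sim N(0,\sigma^2\Pi_{E_j})$. Write $\E_0$ and $\E_j$ for the expectations. We enforce $\|\ts\|\le1$ at the end. Under $\mathbb P_j$, given the past and $a_t$, the parameter has law $N(m_{j,t},\Sigma_{j,t})$ on $E_j$. Every element of $\calA_t$ is orthogonal to $m_{j,t}$. Hence
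\begin{equation}\label{eq:zero}
\E_j\ip{a_t,\ts}=0\qquad\text{for all }t.
\end{equation}

\emph{Step 1: the correct block is not favored.} Let $N_j$ count the rounds with $a_t\in E_j\setminus\{0\}$, so that $\sum_jN_j\le T$. Under $\mathbb P_j$, the conditional law of $r_t$ in such a round is $N(0,1+v)$, where $v=a_t^\top\Sigma_{j,t}a_t\le\sigma^2$. In other rounds it is $N(0,1)$. We have
\[
\KL\big(N(0,1)\,\|\,N(0,1+v)\big)=\frac12\Big(\log(1+v)-\frac v{1+v}\Big)\le\frac{v^2}4.
\]
By the chain rule, the laws of the action--reward sequence satisfy $\KL(\mathbb P_0\|\mathbb P_j)\le\sigma^4\E_0N_j/4$. At most $L/4$ blocks can have $N_j>4T/L$. The inequalities of Pinsker and Jensen then give
\[
\frac1L\sum_j\mathbb P_j(N_j>4T/L)\le\frac14+\sqrt{\frac{\sigma^4T}{8L}}=\frac14+\sqrt{\frac{h^2L}{128T}}\le\frac12.
\]
Fix a block $j$ with $\mathbb P_j(N_j\le4T/L)\ge1/2$.

\emph{Step 2: a good action remains available.} Let $G_t$ be the event that at most $4T/L$ rounds before $t$ have an action in $E_j\setminus\{0\}$. It is determined by the past, and $\mathbb P_j(G_t)\ge1/2$. On $G_t$,
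\[
\tr\Sigma_{j,t}^{-1}\le h/\sigma^2+4T/L=2h/\sigma^2.
\]
Choose orthonormal vectors $e_1,\dots,e_{h-1}\in E_j$ that are orthogonal to $m_{j,t}$, and let $\zeta=(\ip{e_i,\ts})_{i<h}$. The unit ball of their span lies in $\calA_t$, so $\max_{a\in\calA_t}\ip{a,\ts}\ge\|\zeta\|$. Given the past, $\zeta$ is a centered Gaussian vector. Write $\E'$ for expectation under $\mathbb P_j$ given the past. On $G_t$, two applications of Cauchy--Schwarz give
\[
\E'\|\zeta\|^2=\sum_ie_i^\top\Sigma_{j,t}e_i\ge\sum_i\frac1{e_i^\top\Sigma_{j,t}^{-1}e_i}\ge\frac{(h-1)^2}{\tr\Sigma_{j,t}^{-1}}\ge\frac{\Delta^2}8.
\]
A centered Gaussian vector satisfies $\E'\|\zeta\|^4\le3(\E'\|\zeta\|^2)^2$. H\"older's inequality thus gives $\E'\|\zeta\|\ge(\E'\|\zeta\|^2/3)^{1/2}\ge\Delta/5$ on $G_t$. Outside $G_t$ the best mean reward is nonnegative, because $0\in\calA_t$. Together with \eqref{eq:zero}, this shows that $\E_jR_T\ge T\Delta/10$.

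\emph{Step 3: bounded parameters.} For any parameter, $0\le R_T\le2T\|\ts\|$. Therefore
\[
\E_j\big[R_T\mathbf 1\{\|\ts\|>1\}\big]\le2T\,\E_j\|\ts\|^2=2T\Delta^2\le T\Delta/20.
\]
Hence $\E_j[R_T\mathbf 1\{\|\ts\|\le1\}]\ge T\Delta/20$. Some $\ts\in B_{E_j}$ thus has expected regret at least $T\Delta/20=h\sqrt{LT}/40$.
\end{proof}

\end{document}
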